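# Turning Device Variation into Thermal Noise: Dimension-Free Accuracy for Hybrid Analog Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An analog dynamical accelerator (DX) samples by physically running a Langevin diffusion. Each of its couplers carries a fixed manufacturing error, and these errors accumulate. With $d$ variables and errors of size $\Delta$, even a Gaussian target is missed by order $\min\{1,\Delta d\}$ in total variation.

We show that the digital host can remove almost all of this bias without measuring any of the errors. The host relabels the variables at random on each step and filters the noise it injects, so that the static error supplies part of the thermal noise. Consider a typical fixed $m\times m$ array, at unit temperature and signal range, with steps of length about $1/(\Delta^2m)$. Its whole trajectory over time $T$ is then within $O(\Delta\sqrt{Td/m})$ of the ideal one in total variation. For a full-size array, the dimension drops out. The result needs no convexity, dissipativity or mixing assumption, and it covers additive and multiplicative errors. For additive errors it is optimal, up to a logarithm, among protocols that access the target only through the device.

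## 1 Introduction

Langevin dynamics began as a model of a particle in a heat bath and became a standard sampling algorithm. Dynamical accelerators return it to hardware: voltages represent the variables, an array of couplers produces the gradient, and injected noise sets the temperature (Afoakwa et al., 2021; Melanson et al., 2023). When a problem exceeds the array, a digital host loads one block of variables at a time.

Burns, Hou and Huang (2025) modeled this hybrid scheme as *block Langevin diffusion* (BLD) and bounded the bias caused by fixed device variation. With independent coupler errors of size $\Delta$ and coordinates of order one, their change-of-measure estimate gives a total variation error of order $\Delta d$ over unit time. This order is attained (Section 4), so every component of a larger machine must be built more precisely. They end by asking whether further digital steps can improve accuracy.

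We prove that two such steps reduce the error from $\Delta d$ to $\Delta$.

The first step is *noise shaping*. To an observer who does not know the error matrix, its action on the trajectory resembles colored noise with a covariance determined by that trajectory. The host injects noise with the complementary covariance, and the sum is white.

The second step is *relabeling*. The host assigns variables to physical nodes by a fresh random signed permutation on each step. We show that the total noise then looks white even to an observer who knows the error matrix. This is the hard part of the analysis, because the same errors are reused on every step and feed back into their own input.

Our contributions are as follows:

1. We give a causal filter under which Gaussian device variation, averaged over devices, has exactly no effect on the law of the trajectory (Theorem 1).
2. We prove that filtering and relabeling make a typical *fixed* device accurate to $O(\Delta\sqrt{Td/m})$, for an arbitrary smooth target. Additive errors need not be Gaussian (Theorem 2).
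3. We bound the cost of an approximate filter, including one that never reads the state (Theorem 3).
4. We prove a lower bound of order $\min\{1,\Delta\sqrt{d/m}\}$ (Theorem 4).

## 2 Background

### 2.1 Related Works

Albash et al. (2019) studied the precision that large Ising machines require. Perturbation bounds for Langevin dynamics (Raginsky et al., 2017; Monmarché, 2023; Burns et al., 2025) control the bias by the Euclidean size of the drift error, here of order $\Delta d$. Amico et al. (2026) describe a corresponding error floor for compiled Gibbs kernels. Aifer et al. (2024) cancel the first-order effect of known rounding errors by averaging over programs. Our errors are unknown and cannot be redrawn.

Reducing injected noise to compensate for gradient noise is established practice when the gradient noise is drawn afresh on each iteration (Ahn et al., 2012; Zhang et al., 2022; Das et al., 2023). Random reassignment of hardware appears as dynamic element matching (van de Plassche, 1976), gauge averaging (Boixo et al., 2013) and randomized compiling (Wallman & Emerson, 2016). We combine these two ideas. We know of no earlier dimension-free total variation guarantee for a fixed device with unknown errors of this kind.

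The view of a random coupling matrix as colored noise comes from dynamical mean-field theory (Sompolinsky et al., 1988; Ben Arous & Guionnet, 1995; Arnese & Hu, 2026). That theory describes empirical measures and low-dimensional marginals, whereas we control the joint law of all coordinates.

Our filter produces a generalized Brownian bridge, as in the insider trading model of Kyle (1985) and Back (1992). Hiding a fixed object behind a random index is the idea of soft covering (Wyner, 1975). We use the Hermite expansion of a likelihood ratio, as surveyed by Kunisky et al. (2019). Lemma 5 is akin to the symmetric polynomial bounds of Han & Niles-Weed (2024).

### 2.2 Dynamical Accelerators

The device has an $m\times m$ coupling array with a fixed error matrix $\delta$. Number the loaded variables $1,\dots,m$. In place of $\partial_if(x)$, the device produces

$$\partial_if(x)+\sum_{j=1}^m\delta_{ij}\,q_{ij}(x).$$

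Let $\phi:\mathbb R\to\mathbb R$ be odd and Lipschitz, such as the identity or a saturating response. We consider two models:

- *Additive variation:* $q_{ij}(x)=\phi(x_j)$.
- *Multiplicative variation:* $q_{ij}(x)=A_{ij}\phi(x_j)$, where $A$ is the programmed coupling matrix.

With $m=d$ and $\phi(x)=x$, these are the two examples in Burns et al. (2025).

### 2.3 Langevin Diffusion

The target is $\pi_\beta\propto e^{-\beta f}$ on $\mathbb R^d$. On each step $k=1,\dots,K$, the host loads a set $S_k$ of $m$ variables and lets a block $B_k\subseteq S_k$ evolve for time $\lambda$. If $U_k$ projects onto $B_k$, ideal BLD is

$$dx=-U_k\nabla f(x)\,dt+\sqrt{2/\beta}\;U_k\,dW. \tag{1}$$

Taking $S_k=B_k$ describes one small chip reused for every block. The schedule is fixed in advance; an independent random schedule is handled by conditioning on it. We write $P$ for the law of the ideal trajectory and

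$$T=\frac{\lambda}{d}\sum_{k=1}^K|B_k|$$

for the average time for which a variable evolves.

Suppose every block is the whole space and $\pi_\beta$ satisfies a log-Sobolev inequality (LSI) with constant $1/\gamma$. Then the law $\mu_T$ of the ideal state obeys (Vempala & Wibisono, 2019)

$$D_{\rm KL}(\mu_T\Vert\pi_\beta)\le e^{-2\gamma T/\beta}D_{\rm KL}(\mu_0\Vert\pi_\beta). \tag{2}$$

We do not use the block rates stated by Burns et al. They need a restriction on $\lambda$: letting $\lambda\to\infty$ in their Theorem 2 would make one Gibbs sweep exact for a correlated Gaussian.

## 3 Main Results

### 3.1 Relabeled Block Sampling

**Assumption 1.** The gradient $\nabla f$ is Lipschitz. The problem, schedule and initial state are independent of $\delta$.

**Assumption 2.** $\delta=\Delta G$, where the entries of $G$ are independent with mean zero and variance one. The host knows $\Delta$ but not $G$.

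The Lipschitz constant enters no bound.

To *relabel*, the host draws a uniform permutation $\sigma$ and independent uniform signs $s_1,\dots,s_m$. It places $s_ix_i$ on node $\sigma(i)$ and transforms the program accordingly. In the original coordinates the ideal gradient is unchanged, while $G$ becomes

$$\widetilde G_{ij}=s_is_jG_{\sigma(i)\sigma(j)}\quad\text{(additive)},\qquad \widetilde G_{ij}=G_{\sigma(i)\sigma(j)}\quad\text{(multiplicative)}. \tag{3}$$

### 3.2 Noise Shaping

We first treat a general gradient error $E(x)\xi$, where $E$ is a known Lipschitz matrix function and $\xi\in\mathbb R^p$ is fixed and unknown. The host injects a signal $N$ in place of $W$. Put $\Phi_t=-\sqrt{\beta/2}\,U_kE(x_t)$. The device then follows (1) with $W$ replaced by the *total noise*

$$dZ=\Phi_t\xi\,dt+dN.$$

The host generates $N$ from a Brownian motion $V$ by

$$dN=dV-\Phi_t(I-\Gamma_t)^{-1}\Psi_t\,dt,\qquad \Psi_t=\int_0^t\Phi_s^\top dN_s,\qquad \Gamma_t=\int_0^t\Phi_s^\top\Phi_s\,ds. \tag{4}$$

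This rule involves neither $\xi$ nor $\nabla f$.

**Theorem 1 (Exactness on Average).** *Let $\xi\sim\mathcal N(0,I)$ be independent of $x_0$ and $V$, and let $\theta<1$. Stop the trajectory when $\|\Gamma_t\|$ first reaches $\theta$, or at the end of the run. Averaged over $\xi$, the stopped trajectory has exactly the same law as under ideal BLD.*

The proof is in Appendix A. A user owns one device, however, and needs a guarantee conditional on its errors.

### 3.3 A Fixed Device

Fix $R>0$. The state is *in range* on step $k$ if $|q_{ij}(x)|\le R$ for all $i\in B_k$ and $j\in S_k$. In the multiplicative model we also require $|\sum_jq_{ij}(x)|\le R\sqrt m$ for $i\in B_k$. Let $p_R$ be the probability that the **ideal** trajectory ever leaves the range. In the additive model with $|\phi|\le R$, we have $p_R=0$.

> **Algorithm 1: Shaped BLD**
>
> For $k=1,\dots,K$:
>
> 1. Load $S_k$ under a fresh random relabeling.
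> 2. For each $i\in B_k$, reset $\Psi^i\in\mathbb R^m$ and $\Gamma^i\in\mathbb R^{m\times m}$ to zero.
> 3. Evolve $B_k$ for time $\lambda$. With $y_i=-\Delta\sqrt{\beta/2}\,(q_{ij}(x))_{j\le m}$, inject
> $$dN_i=dV_i-\langle\Psi^i,(I-\Gamma^i)^{-1}y_i\rangle dt,\qquad d\Psi^i=y_i\,dN_i,\qquad d\Gamma^i=y_iy_i^\top dt.$$
> Once the state has left the range, use $dN=dV$ instead.
> 4. Read the state and undo the relabeling.

Step 3 is (4) with $\xi=\widetilde G$, written in the original coordinates. Let $Q_\delta$ be the law of the whole trajectory on the device $\delta$. Only the initial state, the noise and the relabelings are random under $Q_\delta$. Define

$$\theta=\tfrac12\beta\Delta^2R^2m\lambda.$$

**Theorem 2 (Accuracy on a Fixed Device).** *Under Assumptions 1 and 2, if $\theta\le c$, then*

$$\mathbb E_\delta\,\mathrm{TV}(Q_\delta,P)\le C\,\Delta R\sqrt{\frac{\beta Td}{m}}+p_R$$

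*in each of the following cases:*

*(a) Additive Gaussian variation, with $c=1/6$ and $C=5$.*

*(b) Additive variation with $(\mathbb E|G_{ij}|^p)^{1/p}\le\kappa\sqrt p$ for all $p\ge1$, with $c,C>0$ depending only on $\kappa$.*

*(c) Multiplicative Gaussian variation, with absolute constants $c,C>0$.*

The proof is in Appendix B, which also treats symmetric Gaussian errors. The expectation is outside the distance. By Markov's inequality, all but a fraction $\epsilon$ of devices therefore meet $1/\epsilon$ times the bound.

Since the theorem concerns trajectories, every probability guarantee for ideal BLD transfers to the device, whether it concerns mixing, hitting times or the best objective value found. For example, (2) and Pinsker's inequality give the following.

**Corollary 1 (Sampling under an LSI).** *In case (a), let $|\phi|\le R$, let every block be the whole space, and let $\pi_\beta$ satisfy an LSI with constant $1/\gamma$. Run for time*

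$$T\ge\frac{\beta}{2\gamma}\log\frac{D_{\rm KL}(\mu_0\Vert\pi_\beta)}{2\varepsilon^2}$$

*in $K=\lceil3\beta\Delta^2R^2dT\rceil$ equal steps. The output law $\nu_\delta$ satisfies*

$$\mathbb E_\delta\,\mathrm{TV}(\nu_\delta,\pi_\beta)\le\varepsilon+5\Delta R\sqrt{\beta T}.$$

**Observations:** The step condition can be met for every $\Delta$, including values for which the uncorrected device is unstable. The required relabeling rate is proportional to $\Delta^2m$, which is the order of $\|\delta\|^2$.

For dense problems at fixed relative precision, the bound *improves* with size. Take $m=d$, $|A_{ij}|\le d^{-1/2}$, $|\phi|\le1$ and multiplicative errors of relative size $\Delta$. Choose $R=h/\sqrt d$ with $h\ge1$, so that $p_R$ is the probability that a local field exceeds $h$. Steps of length $2c/(\beta\Delta^2h^2)$ then give error $C\Delta h\sqrt{\beta T/d}+p_R$.

The proof also applies when the gradient and array input are held constant during each step, as in a clocked machine. For additive errors, the filter then just lowers the variance of each injected increment from $2\lambda/\beta$ to $2\lambda/\beta-\lambda^2\Delta^2\|\phi(x_{S_k})\|^2$. This takes $O(m)$ arithmetic, and $P$ becomes the law of error-free block Langevin Monte Carlo.

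### 3.4 Approximate Filters

In continuous time, Algorithm 1 monitors the array input $\phi_t=\phi(x_{S_k}(t))$. In the additive model, every node uses the same scalar filter, which depends only on the overlaps $\langle\phi_s,\phi_t\rangle$. It is enough to know these approximately.

Suppose the host feeds the filter a surrogate $\hat\phi_t\in\mathbb R^m$. This may be any causal function of the trajectory with $\|\hat\phi_t\|^2\le mR^2$, such as a delayed or quantized reading. Let $\hat Q_\delta$ be the resulting law, and define the overlap error on step $k$ by

$$e_k^2=\frac1{\lambda^2}\iint_{(\text{step }k)^2}\mathbb E_P\left(\frac{\langle\phi_s,\phi_t\rangle-\langle\hat\phi_s,\hat\phi_t\rangle}{mR^2}\right)^2ds\,dt.$$

**Theorem 3 (Approximate Filtering).** *In case (a) of Theorem 2, let $|\phi|\le R$ and $\theta\le1/6$. There is an absolute constant $C$ such that, for every $r\ge1$,*

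$$\mathbb E_\delta\,\mathrm{TV}(\hat Q_\delta,P)\le C\Delta R\sqrt{\frac{\beta Td}{m}}+C\theta\Big(\log(2r)\sum_{k=1}^K\big(r^{-1}+me_k^2\big)\Big)^{1/2}.$$

**Observations:** Let every block be the whole space, and put $\beta=R=r=1$ and $\eta=\Delta\sqrt d$. The choice $\hat\phi=0$ is relabeling without shaping. The second term is then $O(\eta^2\sqrt{\lambda Td})$, which still grows with $d$.

A filter fixed in advance can remove that growth. Suppose $f$ is convex, $\phi$ is 1-Lipschitz and $x_0$ is deterministic. Then $x_t$ is a $\sqrt{2T}$-Lipschitz function of $W$ in the Cameron–Martin norm. The Gaussian Poincaré inequality gives $\operatorname{Var}\langle\phi_s,\phi_t\rangle\le8dT$.

An independent ideal trajectory used as the surrogate therefore has $de_k^2\le16T$ on average. Hence some fixed recording makes the second term $O(\eta^2\sqrt{\lambda T(1+T)})$. With that recording, the injected noise can be generated before the run.

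## 4 Gaussian Targets

Gaussian targets show both the size of the gain and its limit. Take $\beta=1$, $\phi(x)=x$, additive Gaussian variation, and

$$f_a(x)=\tfrac{1+a}{2}\|x\|^2,\qquad a\ge0,$$

with Gibbs law $\pi^a$. For positive definite $\Sigma$, Devroye et al. (2018) prove

$$\tfrac1{100}\min\{1,\|\Sigma-I\|_F\}\le\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,I)\big)\le\tfrac32\|\Sigma-I\|_F. \tag{5}$$

First run uncorrected BLD on $f_0$, cycling through $d/m$ blocks with $S_k=B_k$. If $\|\delta\|<1$, each block converges independently to $\mathcal N(0,\Sigma)$, where

$$(I+\delta)\Sigma+\Sigma(I+\delta)^\top=2I.$$

This equation gives $\|\Sigma-I\|_F\ge\|\delta+\delta^\top\|_F/4$. By (5), the limiting error is typically at least of order $\min\{1,\Delta\sqrt{dm}\}$.

Now run Algorithm 1 on any $f_a$ from $x_0=0$. The ideal coordinates are Ornstein–Uhlenbeck processes. Taking $T$ and $R^2$ of order $\log(d/\varepsilon)$ makes both the ideal error and $p_R$ at most $\varepsilon$. The expected error is then at most

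$$2\varepsilon+C\Delta\sqrt{d/m}\,\log(d/\varepsilon).$$

Up to the logarithm, the gain is a factor of $m$.

Call a protocol *target-blind* if it accesses $f$ only by running the device. It may choose blocks, relabelings, states and injected signals adaptively, with unlimited time and computation. Algorithm 1 is target-blind in the additive model.

**Theorem 4 (Lower Bound).** *For every target-blind protocol there is $a\in\{0,\Delta/\sqrt m\}$ such that its output law $\nu_\delta$ on $f_a$ satisfies*

$$\mathbb E_\delta\,\mathrm{TV}(\nu_\delta,\pi^a)\ge0.003\min\{1,\Delta\sqrt{d/m}\}.$$

## 5 Conclusion

**Findings:** Static variation can supply part of the noise that a sampler needs. With shaping and relabeling, the error of a full-size DX is governed by the precision of one coupler, however many couplers there are. An array of size $m$ pays a factor $\sqrt{d/m}$, which no target-blind protocol avoids.

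**Limitations:** The variance $\Delta^2$ must be known, and the noise source and converters are treated as accurate. The problem must be independent of $\delta$, which excludes a model trained on the same chip. Exact filtering requires continuous monitoring, and Theorem 3 relaxes this only for additive Gaussian errors. These results concern accuracy. They do not establish a runtime advantage over digital samplers, and we report no hardware experiments.

**Directions for Future Work:** A guarantee holding for all targets simultaneously would cover on-chip training. Since the lower bound uses only the trace of $\delta$, it would also be useful to know how much is gained by measuring a few relabeling-invariant statistics of the array.

# Supplementary Materials

The trajectory is the same causal function of $(x_0,Z)$ for the device and for ideal BLD. It therefore suffices to compare laws of $Z$, which is a Brownian motion under $P$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C$ may change from line to line.

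## A Proof of Theorem 1

Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and put $M_t=\int_0^t\Phi_s^\top dZ_s$. We allow $\Phi$ to be set to zero after a stopping time.

**Lemma 1 (Likelihood Ratio).** *Suppose $\Gamma_t\preceq\theta I$ throughout, with $\theta<1$. For each fixed $\xi$, the law of $Z$ up to time $t$ has density*

$$\ell_t(\xi)=\frac{\varphi_{I-\Gamma_t}(\xi-M_t)}{\varphi_I(\xi)}$$

*with respect to $P$.*

*Proof.* Since $M_t=\Gamma_t\xi+\Psi_t$, equation (4) is equivalent to

$$dZ=dV+\Phi_t(I-\Gamma_t)^{-1}(\xi-M_t)\,dt. \tag{6}$$

Under $P$, the martingale $M$ has covariation $\Gamma$. Itô's formula and the identity $\partial_\Sigma\varphi_\Sigma=\frac12\nabla^2\varphi_\Sigma$ give

$$d\ell_t=\ell_t\,\big\langle\Phi_t(I-\Gamma_t)^{-1}(\xi-M_t),\,dZ\big\rangle.$$

For fixed $\xi$, the process $\ell_t$ is bounded and starts at one, so it is a martingale. By Girsanov's theorem, $Z$ solves (6) under $\ell_tP$. The solution is unique, because up to the stopping time $(x,\Psi,\Gamma)$ solves an equation with locally Lipschitz coefficients on each step. ∎

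For every path, $\int\ell_t(\xi)\varphi_I(\xi)\,d\xi=1$. This proves Theorem 1. ∎

## B Proof of Theorem 2

### B.1 Reduction to One Step

The following lemma lets us evaluate every step under the ideal law, where the past is independent of $\delta$.

**Lemma 2 (Chaining).** *Let $\rho_1,\dots,\rho_K\ge0$ be adapted, with $\mathbb E[\rho_k\mid\mathcal F_{k-1}]=1$. Then*

$$\mathbb E(1-\rho_1\cdots\rho_K)_+\le\Big(6\sum_k\mathbb E(\sqrt{\rho_k}-1)^2\Big)^{1/2}.$$

*Proof.* Put $Y_k=\sqrt{\rho_1\cdots\rho_k}$. Let $\tau$ be the first $k$ with $Y_k\ge3/2$, or $K$ if there is none. Since $\mathbb EY_\tau^2=1$,

$$\mathbb E(Y_\tau-1)^2=2(1-\mathbb EY_\tau)=\sum_k\mathbb E\big[\mathbf 1_{k\le\tau}Y_{k-1}(\sqrt{\rho_k}-1)^2\big]\le\tfrac32\sum_k\mathbb E(\sqrt{\rho_k}-1)^2.$$

Whether or not the level $3/2$ is reached, $(1-Y_K^2)_+\le2|Y_\tau-1|$. Apply Cauchy–Schwarz. ∎

Let $Q'_\delta$ be the law obtained by switching off the device error, along with the filter, when the state first leaves the range. It agrees with $Q_\delta$ on paths that stay in range. Hence

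$$\mathrm{TV}(Q_\delta,P)\le\mathrm{TV}(Q'_\delta,P)+p_R.$$

Fix a step with block $B$, condition on the past, and rescale the step to $[0,1]$. Under $P$, the rescaled inputs $y_{ij}(t)$ are progressively measurable functions of a Brownian motion $Z$ independent of $G$. Set them to zero for $i\notin B$. They satisfy

$$y_{ij}^2\le v:=\theta/m,$$

and in the multiplicative model also $(\sum_jy_{ij})^2\le\theta$.

Here $M_{ij}=\int y_{ij}\,dZ_i$, and $\Gamma$ is block diagonal with blocks $\Gamma^i=\int y_iy_i^\top dt\preceq\theta I$. By Lemma 1, the conditional density of the step is

$$\bar\ell(G)=\mathbb E_{\sigma,s}\,\ell_1(\widetilde G).$$

We will prove

$$\mathbb E(\bar\ell(G)-1)^2\le C_0\,\frac{|B|\,\theta}{m^2}, \tag{7}$$

with $C_0=6$ in case (a).

Given (7), apply Lemma 2 under the product of $P$ and the law of $G$, with $G$ included in $\mathcal F_0$. Since $(\sqrt\rho-1)^2\le(\rho-1)^2$,

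$$\mathbb E_\delta\,\mathrm{TV}(Q'_\delta,P)\le\Big(\frac{6C_0\theta}{m^2}\sum_k|B_k|\Big)^{1/2}=\Delta R\sqrt{\frac{3C_0\beta Td}{m}}.$$

This is Theorem 2, since $\sqrt{18}<5$.

### B.2 Hermite Coefficients

A multi-index $\alpha=(\alpha_{ij})$ is a directed multigraph on $\{1,\dots,m\}$, with loops allowed. Write

$$k_i=\sum_j\alpha_{ij},\qquad n=|\alpha|=\sum_ik_i,\qquad\alpha!=\prod_{ij}\alpha_{ij}!,\qquad w_\alpha=\frac{\prod_i\sqrt{k_i!}}{\alpha!}.$$

Let $\mathrm{He}_\alpha$ be the corresponding product of monic Hermite polynomials. These are orthogonal under the standard Gaussian law, with squared norms $\alpha!$.

For each path, $\ell_t$ is square integrable under that law, so $\ell_t=\sum_\alpha c_\alpha(t)\mathrm{He}_\alpha$. Integrating against $e^{\langle H,\cdot\rangle-\|H\|_F^2/2}$ gives

$$\sum_\alpha c_\alpha(t)H^\alpha=\exp\Big(\langle H,M_t\rangle-\tfrac12\sum_iH_{i\cdot}\Gamma^i_tH_{i\cdot}^\top\Big). \tag{8}$$

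The Hermite series also converges to $\ell_t$ at every point. Indeed, $\mathrm{He}_\alpha(g)=\mathbb E(g+\mathrm i\zeta)^\alpha$ for a standard Gaussian matrix $\zeta$. Since $|\Gamma^i_{jj'}|\le\theta/m$,

$$\sum_\alpha|c_\alpha H^\alpha|\le\exp\big(\|M\|_F\|H\|_F+\tfrac\theta2\|H\|_F^2\big).$$

This is integrable at $H=g+\mathrm i\zeta$, which gives absolute and locally uniform convergence.

The right side of (8) is the stochastic exponential of $\langle H,M\rangle$. Comparing coefficients, with $e_{ij}$ denoting a single edge,

$$dc_\alpha=\sum_{i\in B}J_{\alpha,i}\,dZ_i,\qquad J_{\alpha,i}=\sum_{j:\,\alpha_{ij}>0}y_{ij}\,c_{\alpha-e_{ij}}. \tag{9}$$

Let $\sigma\alpha$ be $\alpha$ with its vertices permuted, and put $\bar c_\alpha=\mathbb E_\sigma c_{\sigma\alpha}(1)$. The next lemma is the central estimate. It holds however the inputs depend on the noise.

**Lemma 3 (Gain from Permuting).** *For $n=|\alpha|\ge1$,*

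$$\|c_\alpha(t)\|_2^2\le(vt)^nw_\alpha^2,\qquad\|\bar c_\alpha\|_2^2\le\frac{n|B|}{m^2}\,v^nw_\alpha^2.$$

*Proof.* We use induction on $n$, starting from $c_0=1$. Since $\sum_{j:\alpha_{ij}>0}w_{\alpha-e_{ij}}=\sqrt{k_i}\,w_\alpha$, the triangle inequality gives

$$\|J_{\alpha,i}(t)\|_2\le v^{n/2}t^{(n-1)/2}\sqrt{k_i}\,w_\alpha. \tag{10}$$

Itô's isometry and $\sum_ik_i=n$ prove the first bound.

Now average (9) over $\sigma$ before applying the isometry. The weight $w_\alpha$ is invariant under permutations, and

$$\mathbb E_\sigma\sqrt{k_{\sigma^{-1}(i)}}=\frac1m\sum_l\sqrt{k_l}\le\frac nm.$$

By (10), each averaged integrand has norm at most $v^{n/2}t^{(n-1)/2}w_\alpha\,n/m$. Square, sum over $i\in B$ and integrate. ∎

### B.3 Additive Gaussian Variation

Call $\alpha$ *even* if every vertex has even total degree. Averaging over the signs in (3) removes all other terms, so

$$\bar\ell(G)=\sum_{\alpha\text{ even}}\bar c_\alpha\mathrm{He}_\alpha(G). \tag{11}$$

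Orthogonality and Lemma 3 give

$$\mathbb E(\bar\ell-1)^2\le\frac{|B|}{m^2}\sum_{n\ge1}n\theta^na_n,\qquad a_n=m^{-n}\sum_{\substack{\alpha\text{ even}\\|\alpha|=n}}\frac{\prod_ik_i!}{\alpha!}.$$

The indicator that $\alpha$ is even equals $\mathbb E_s\prod_{ij}(s_is_j)^{\alpha_{ij}}$. Put $\bar s=m^{-1}\sum_is_i$. For $0\le z<1$, the multinomial theorem in each row yields

$$\sum_{n\ge0}a_nz^n=\mathbb E_s\prod_{i=1}^m\frac1{1-zs_i\bar s}.$$

We use two elementary bounds:

$$\prod_i\frac1{1-zs_i\bar s}\le e^{(z+z^2)m\bar s^2}\quad(0\le z\le\tfrac12),\qquad\mathbb Ee^{um\bar s^2}\le(1-2u)^{-1/2}\quad(0\le u<\tfrac12). \tag{12}$$

The first follows from $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$. The second holds because the even moments of $\sqrt m\,\bar s$ are at most those of a standard Gaussian.

At $z=1/3$ we obtain $\sum_{n\ge1}a_n3^{-n}\le2$. If $\theta\le1/6$, then $n\theta^n\le3\theta\cdot3^{-n}$. This proves (7) with $C_0=6$. ∎

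### B.4 Additive Sub-Gaussian Variation

Constants in this subsection depend on $\kappa$. Expansion (11) still holds, but its terms are no longer orthogonal.

For an entry $g$ of $G$, we have $\mathbb E\mathrm{He}_1(g)=\mathbb E\mathrm{He}_2(g)=0$. For all $k$,

$$|\mathbb E\mathrm{He}_k(g)|\le\mathbb E|g+\mathrm i\zeta|^k\le D^k\sqrt{k!},\qquad D=\sqrt e\,(\kappa+1).$$

Define $\psi(z)=1+\sum_{k\ge3}(Dz)^k/\sqrt{k!}$, and define $\omega_{a,a'}\ge0$ by

$$\sum_{a,a'}\omega_{a,a'}\frac{u^a(u')^{a'}}{a!\,a'!}=e^{uu'}\psi(u+u').$$

The corresponding generating function for $\mathbb E[\mathrm{He}_a(g)\mathrm{He}_{a'}(g)]$ is $e^{uu'}\sum_k\mathbb E\mathrm{He}_k(g)\,(u+u')^k/k!$. Hence $|\mathbb E[\mathrm{He}_a(g)\mathrm{He}_{a'}(g)]|\le\omega_{a,a'}$.

Let $r>0$ be a small constant, chosen below, and suppose $\theta\le r^2/2$. Then $n\theta^n\le\theta r^{2n-2}$. Apply Cauchy–Schwarz and Lemma 3 to the partial sums of (11), followed by Fatou's lemma. This gives

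$$\mathbb E(\bar\ell-1)^2\le\frac{|B|\theta}{m^2r^2}\,\Omega,\qquad\Omega=\sum_{\alpha,\alpha'\text{ even}}\Big(\frac r{\sqrt m}\Big)^{|\alpha|+|\alpha'|}w_\alpha w_{\alpha'}\prod_{ij}\omega_{\alpha_{ij},\alpha'_{ij}}.$$

It remains to show $\Omega\le C$.

Let $\mathcal L$ be the linear functional sending $u^k(u')^{k'}$ to $r^{k+k'}\sqrt{k!\,k'!}$. For an entire function $F$, Cauchy's coefficient estimate gives

$$|F|\le\epsilon\,e^{C_1(|u|^2+|u'|^2)}\ \text{ and }\ r\sqrt{2eC_1}\le\tfrac12\quad\Longrightarrow\quad|\mathcal LF|\le4\epsilon. \tag{13}$$

Express the two evenness conditions through independent sign vectors $s,s'$, and put $s''_i=s_is'_i$. The sum factors over rows:

$$\Omega=\mathbb E_{s,s'}\prod_i\mathcal LF_i,\qquad F_i=e^{uu's''_i\bar s''}\prod_j(1+b_{ij}),\qquad b_{ij}=\psi\Big(\frac{us_is_j+u's'_is'_j}{\sqrt m}\Big)-1.$$

Write $z=|u|+|u'|$. Then

$$1+|b_{ij}|\le e^{Cz^2/m},\qquad|b_{ij}|\le Cm^{-3/2}e^{Cz^2}.$$

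The first bound and (13), with all signs positive, justify the factorization by absolute convergence. Together the two bounds give

$$\Big|\prod_j(1+b_{ij})-1-\sum_jb_{ij}\Big|\le\Big(\sum_j|b_{ij}|\Big)^2\prod_j(1+|b_{ij}|)\le\frac Cme^{Cz^2}.$$

In $\sum_jb_{ij}$, the terms of degree at least four contribute at most $Cm^{-1}e^{Cz^2}$. For signs $\epsilon,\epsilon'$,

$$(u\epsilon+u'\epsilon')^3=(u^3+3uu'^2)\epsilon+(u'^3+3u^2u')\epsilon'.$$

The cubic terms therefore contribute at most $Cz^3m^{-1/2}(|\bar s|+|\bar s'|)$.

Choose $r^2\le1/8$ small enough for (13) to apply to these bounds. Since $\mathcal Le^{uu'x}=(1-r^2x)^{-1}\ge\frac12$ for $|x|\le1$,

$$|\mathcal LF_i|\le\frac1{1-r^2s''_i\bar s''}\exp\Big(\frac Cm+\frac{C(|\bar s|+|\bar s'|)}{\sqrt m}\Big).$$

By (12),

$$\Omega\le\mathbb E\exp\Big(\tfrac9{64}m(\bar s'')^2+C+C\sqrt m\,(|\bar s|+|\bar s'|)\Big).$$

Cauchy–Schwarz and the second bound in (12) show that this is at most a constant. This proves (7) in case (b). ∎

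### B.5 Multiplicative Variation

The signs now have no effect, so

$$\mathbb E(\bar\ell-1)^2=\sum_{\alpha\ne0}\alpha!\,\|\bar c_\alpha\|_2^2.$$

We replace evenness by cancellation at leaves. Let $h(\alpha)$ be the number of components of $\alpha$ that are trees with at least one edge. Here directions are ignored and multiplicities are retained.

**Lemma 4 (Gain from Trees).** *For $n=|\alpha|\ge1$,*

$$\|\bar c_\alpha\|_2^2\le\frac{|B|}{m^2}(Cv)^nw_\alpha^2\min\{1,n/m\}^{h(\alpha)}.$$

For $a\in\mathbb C^m$, write $\mu(a)=m^{-1}|\sum_ja_j|$ and $[a]=(m^{-1}\sum_j|a_j|^2)^{1/2}$. We need one auxiliary estimate.

**Lemma 5 (Sums over Distinct Indices).** *For $a^1,\dots,a^h\in\mathbb C^m$,*

$$\Big|\sum_{j_1,\dots,j_h\text{ distinct}}\ \prod_la^l_{j_l}\Big|\le(e^{3/2}m)^h\prod_l\Big(\mu(a^l)+\sqrt{h/m}\,[a^l]\Big).$$

*Proof.* By homogeneity, normalize each factor in the last product to one. The sum is the coefficient of $z_1\cdots z_h$ in $\prod_j(1+b_j)$, where $b_j=\sum_lz_la^l_j$. When all $|z_l|=1/m$, both $|\sum_jb_j|$ and $\sum_j|b_j|^2$ are at most $h$. Since $|1+b|\le e^{\operatorname{Re}b+|b|^2/2}$, the product has modulus at most $e^{3h/2}$. Apply Cauchy's estimate. ∎

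*Proof of Lemma 4.* Write $h=h(\alpha)\le n$. If $n>m/4$ or $h=0$, Lemma 3 suffices. Assume otherwise.

*Representation.* Let $Z'$ be an independent Brownian motion, and put

$$X_{ij}=\int_0^ty_{ij}\,(dZ_i+\mathrm i\,dZ'_i).$$

By (8), $\alpha!\,c_\alpha=\mathbb E_{Z'}X^\alpha$. Listing edges with multiplicity, (9) becomes

$$\alpha!\,\mathbb E_\sigma J_{\sigma\alpha,i}=\frac1m\sum_{e\in\alpha}\mathbb E_{Z'}\,\mathbb E_\sigma\Big[y_{\sigma e}\prod_{e'\ne e}X_{\sigma e'}\ \Big|\ \sigma(\text{tail of }e)=i\Big]. \tag{14}$$

*Averaging the leaves.* Fix $e$. In each tree component choose a leaf other than the tail of $e$, which is possible because a tree has at least two leaves. Condition on the images of all other non-isolated vertices. The chosen leaves then have at least $(m/2)^h$ equally likely placements.

Each chosen leaf contributes one entry of a vector $a^l$, which is a row of $X$, a column of $X$, or a row of $y$. The rows of $X$ that occur are distinct, because they come from different components.

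Setting the entries at the at most $2n$ occupied positions to zero changes $\mu(a^l)$ by at most $\sqrt{2n/m}\,[a^l]$. By Lemma 5, the average over leaves has modulus at most

$$Y\prod_{l=1}^hC\Big(\mu(a^l)+\sqrt{n/m}\,[a^l]\Big), \tag{15}$$

where $Y$ is the product of the moduli on the other $n-h$ edges.

*Moments.* Choose one column $j_l$ in each row $l$. The real and imaginary parts of the $X_{lj_l}$ are orthogonal continuous martingales with quadratic variations at most $v$. They form a vector $\zeta$ with $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{v\|u\|^2/2}$. Using $|x|^p\le2(pv)^{p/2}\cosh(\sqrt{p/v}\,x)$ on the real and imaginary parts, we get

$$\mathbb E\prod_l|X_{lj_l}|^{p_l}\le\prod_l(Cp_lv)^{p_l/2}\qquad\text{for integers }p_l\ge0. \tag{16}$$

Expand (15) into $2^h$ terms. Rows of $y$ satisfy $\mu\le\sqrt{v/m}$ and $[\,\cdot\,]\le\sqrt v$ deterministically. The remaining factors in each term fall into four groups:

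- The weighted arithmetic–geometric mean inequality in each row, followed by (16), gives $\|Y\|_4\le(Cv)^{(n-h)/2}\prod_l\sqrt{k_l!}$.
- A row sum or column sum of $X$ is a martingale with quadratic variation at most $2vm$. For rows this uses $(\sum_jy_{ij})^2\le\theta$. Hence $\|\mu(a^l)\|_{12h}\le C\sqrt{nv/m}$.
- By Jensen's inequality and (16), a product of $h'$ factors $[a^l]$ from distinct rows has $L^{12}$ norm at most $(Cv)^{h'/2}$.
- A column of $X$ is a sub-Gaussian vector as above. Thus $\|[a^l]\|_{12h}\le C\sqrt{v(m+12h)/m}\le C\sqrt v$.

By Hölder's inequality with $\frac12=\frac14+\frac3{12}$, the $L^2$ norm of (15) is at most

$$(Cv)^{n/2}(n/m)^{h/2}\prod_l\sqrt{k_l!}.$$

Insert this in (14) and apply Itô's isometry, absorbing $n^2$ into $C^n$. ∎

It remains to sum the bounds. Suppose $\alpha$ has $n$ edges and $\nu$ non-isolated vertices. Then $\nu\le\min\{2n,m\}$ and $h(\alpha)\ge\nu-n$.

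There are at most $(em/\nu)^\nu$ vertex sets and $2^{n+\nu}$ out-degree sequences. For each choice, the sum of $\alpha!\,w_\alpha^2=\prod_ik_i!/\alpha!$ is at most $\nu^n$ by the multinomial theorem. Therefore

$$m^{-n}\sum_{|\alpha|=n}\alpha!\,w_\alpha^2\min\{1,n/m\}^{h(\alpha)}\le\sum_\nu2^n(2e)^\nu\Big(\frac\nu m\Big)^{n-\nu}\min\{1,n/m\}^{(\nu-n)_+}.$$

The product of the last two factors is at most one. This is clear for $\nu\le n$, and for $\nu>n$ it equals $(n/\nu)^{\nu-n}$. So the right side is at most $C^n$, and

$$\mathbb E(\bar\ell-1)^2\le\frac{|B|}{m^2}\sum_{n\ge1}(C\theta)^n.$$

This proves (7) in case (c) and completes the proof of Theorem 2. ∎

**Symmetric errors.** Suppose $\delta=\Delta(G+G^\top)/2$ with $G$ Gaussian, and use (4) with $\xi$ in the space of symmetric matrices. By Lemma 1, the likelihood ratio is $\mathbb E[\ell(G)\mid G+G^\top]$. This conditional expectation commutes with relabeling. Jensen's inequality therefore preserves (7), and cases (a) and (c) hold unchanged.

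## C Proof of Theorem 3

Fix one step, rescaled as in B.1, together with its past and $\widetilde G$. All active rows share an input $y_t$ and a surrogate $\hat y_t$, each of squared norm at most $\theta$. Define the kernels

$$\mathcal C(t,s)=\langle y_t,y_s\rangle,\qquad\hat{\mathcal C}(t,s)=\langle\hat y_t,\hat y_s\rangle.$$

The exact and approximate filters have the forms $dN=dV-u_t\,dt$ and $dN=dV-\hat u_t\,dt$. Solutions are taken in the weak sense, with densities constructed as in Lemma 1. In both cases the trajectory is the same function of $N$. By Girsanov's theorem and data processing, the KL divergence of the exact step from the approximate step is at most

$$\tfrac12\,\mathbb E\int_0^1\|u_t-\hat u_t\|^2dt, \tag{17}$$

where the expectation uses the exact filter.

**Filter kernels.** Put

$$z_s=(y_s,\hat y_s),\qquad a_t=\big((I-\Gamma_t)^{-1}y_t,\,-(I-\hat\Gamma_t)^{-1}\hat y_t\big).$$

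Then $\|a_t\|^2\le C\theta$ and $u_t-\hat u_t=(\int_0^tdN_s\,z_s^\top)a_t$.

Let $\mathcal C_t$ be the integral operator with kernel $\mathcal C$ on $L^2[0,t]$. Its norm is at most $\theta$, and

$$\langle a_t,z_\cdot\rangle=(I-\mathcal C_t)^{-1}\mathcal C(t,\cdot)-(I-\hat{\mathcal C}_t)^{-1}\hat{\mathcal C}(t,\cdot).$$

The resolvent identity gives

$$\int_0^1\!\!\int_0^t\langle a_t,z_s\rangle^2ds\,dt\le C\|\mathcal C-\hat{\mathcal C}\|_{\rm HS}^2. \tag{18}$$

**A uniform martingale bound.** Since $a_t$ depends on the noise, we use the method of mixtures (see Abbasi-Yadkori et al., 2011). Set

$$\epsilon=\frac{\theta}{rm},\qquad L_t=\int_0^tdV_s\,z_s^\top,\qquad\Lambda_t=\epsilon I+\int_0^tz_sz_s^\top ds,\qquad\Xi=\sup_{t\le1}\|L_t\Lambda_t^{-1/2}\|^2.$$

For a unit vector $e$, average the exponential martingales of $\langle a,L_t^\top e\rangle$ over $a\sim\mathcal N(0,\epsilon^{-1}I)$. This shows that

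$$\det(\Lambda_t/\epsilon)^{-1/2}\exp\big(\tfrac12\|\Lambda_t^{-1/2}L_t^\top e\|^2\big)$$

is a positive martingale starting at one. Also $\det(\Lambda_t/\epsilon)\le(1+r)^{2m}$. The maximal inequality and a $\frac12$-net of at most $5^m$ unit vectors give

$$\Pr\big(\Xi>8m\log(5+5r)+8x\big)\le e^{-x}. \tag{19}$$

Substituting $dN=dV-u\,dt$, we have, for all $a$ and $t$ simultaneously,

$$\Big\|\Big(\int_0^tdN\,z^\top\Big)a\Big\|\le\sqrt\Xi\,\Big(\epsilon\|a\|^2+\int_0^t\langle a,z_s\rangle^2ds\Big)^{1/2}+\|u\|_{L^2[0,1]}\Big(\int_0^t\langle a,z_s\rangle^2ds\Big)^{1/2}.$$

First take $a=((I-\Gamma_t)^{-1}y_t,0)$. The left side is $\|u_t\|$, and the last square root is at most $\theta/(1-\theta)\le1/5$. Absorbing the last term gives $\|u\|_{L^2[0,1]}^2\le C\Xi$.

Next take $a=a_t$ and use (18):

$$\int_0^1\|u_t-\hat u_t\|^2dt\le C\,\Xi\Big(\|\mathcal C-\hat{\mathcal C}\|_{\rm HS}^2+\frac{\theta^2}{rm}\Big).$$

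The quantity in parentheses is at most $5\theta^2$. Split $\Xi$ at the level $8m\log(5+5r)+8\log r$. By (19), its expected excess is at most $8/r$. Thus (17) is at most

$$C\log(2r)\Big(\frac{\theta^2}{r}+m\,\mathbb E\|\mathcal C-\hat{\mathcal C}\|_{\rm HS}^2\Big). \tag{20}$$

**Conclusion.** Average over an ideal past, the relabeling and the Gaussian matrix $G$. By Theorem 1, the exactly filtered step then has the ideal law. The expectation in (20) therefore becomes $\theta^2e_k^2$.

The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is at most the KL divergence, and averaging over relabelings does not increase KL divergence. By (7), (20) and the triangle inequality, the conditional density $\hat\rho_k$ of the approximate step satisfies

$$\mathbb E(\sqrt{\hat\rho_k}-1)^2\le\frac{12|B_k|\theta}{m^2}+C\theta^2\log(2r)\big(r^{-1}+me_k^2\big).$$

Lemma 2 completes the proof. ∎

## D Proof of Theorem 4

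Relabeling leaves the identity matrix unchanged. Running $f_a$ on the device $\delta$ thus produces exactly the same drift as running $f_0$ on the device $\delta+aI_m$. The output law of a target-blind protocol consequently has the form $\nu(\delta+aI_m)$, for one map $\nu$.

Take $a=\Delta/\sqrt m$. The laws of $\delta$ and $\delta+aI_m$ are isotropic Gaussians whose means are one standard deviation apart. Their densities $p_0,p_a$ satisfy $\int\min\{p_0,p_a\}\ge0.6$. By the triangle inequality and (5),

$$\begin{aligned}
\mathbb E\,\mathrm{TV}(\nu(\delta),\pi^0)+\mathbb E\,\mathrm{TV}(\nu(\delta+aI_m),\pi^a)
&\ge\mathrm{TV}(\pi^0,\pi^a)\int\min\{p_0,p_a\}\\
&\ge0.006\min\{1,a\sqrt d\}.
\end{aligned}$$

At least one of the two terms is at least half of this. ∎
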